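\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bt}{\bm{t}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Rb}{\overline{\mathcal R}}
\newcommand{\Rh}{\widehat{\mathcal R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf The Exact Value of the Pairwise Performance Estimation SDP for Gradient Descent under the Polyak--\L{}ojasiewicz Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Performance estimation turns the worst-case analysis of gradient descent into a semidefinite program (SDP). For $L$-smooth functions satisfying the Polyak--\L{}ojasiewicz (P\L{}) inequality, Hong and Ling studied the $N$-step SDP that imposes smoothness on all pairs of iterates and the P\L{} inequality at each iterate. They found its value except when $\sqrt3/L<t<2/L$ and $N$ exceeds a threshold. We determine the value in closed form for every horizon, every constant stepsize $t\in(0,2/L)$, and every lower curvature bound $m\in[-L,0]$, including the convex case. In the case left open, the value is strictly smaller than the consecutive-pair bound. Pairs at distance at most two already determine it, and an explicit piecewise quadratic function attains it. We also optimize the stepsizes. For $m=-L$, every horizon and every condition number, the unique minimizer of the SDP value over all positive schedules, long steps included, is a constant schedule. Our formulas describe the worst case when the P\L{} inequality is known only at the iterates. For globally P\L{} functions they are upper bounds.
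\end{abstract}

\section{Introduction}

Worst-case guarantees for gradient descent (GD) can often be computed exactly. The performance estimation problem (PEP) of Drori and Teboulle~\cite{DT14} maximizes the final error over all first-order data that the method could meet. The interpolation inequalities of Taylor, Hendrickx and Glineur~\cite{THG17,THG17b} make this maximization a semidefinite program (SDP).

Let $f:\RR^d\to\RR$ have an $L$-Lipschitz gradient and a finite infimum $f^\star$. We study the iteration
\begin{equation}\label{eq:gd}
\bx_{k+1}=\bx_k-t_k\nabla f(\bx_k),\qquad 0\le k<N,
\end{equation}
under the Polyak--\L{}ojasiewicz (P\L{}) inequality~\cite{P63,KNS16}
\begin{equation}\label{eq:PL}
\|\nabla f(\bx)\|^2\ge 2\mu\,(f(\bx)-f^\star),\qquad 0<\mu<L .
\end{equation}
Put $\kappa=L/\mu$. For a constant stepsize $t$, let $\mathcal R_N(t)$ be the supremum of $(f(\bx_N)-f^\star)/(f(\bx_0)-f^\star)$ over such functions satisfying~\eqref{eq:PL} everywhere.

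\subsection{From consecutive pairs to all pairs}

Hong and Ling~\cite{HL26} bound $\mathcal R_N(t)$ by two SDPs, both of which use~\eqref{eq:PL} only at the iterates. The \emph{full pairwise SDP}, with value $\Rb_N(t)$, contains the smoothness inequalities for all pairs of iterates. The \emph{consecutive-pair SDP}, with value $\Rh_N(t)$, keeps those between neighbors. Their main result~\cite[Theorem~3.1]{HL26} shows that for $Lt\le\sqrt3$ both values are the $N$th power of the one-step factor of Abbaszadehpeivasti, de Klerk and Zamani~\cite{AKZ23}. For $\sqrt3<Lt<2$, set $s=Lt-1$ and
\[
p=1-\frac{(1-s^2)(s+3)}{2\kappa+s+1},\qquad
c^{(N)}=\frac{\kappa s^{2N}}{1+(\kappa-1)s^{2N}},\qquad
N_0=\max\Big\{k: s^{-2k}\le\frac{s+3}{2}\Big\}.
\]
They prove that $\Rb_N(t)=\Rh_N(t)=c^{(N)}$ for $N\le N_0$, and that
\begin{equation}\label{eq:HL}
p^N\le\Rb_N(t)\le\Rh_N(t)=c^{(N_0)}p^{N-N_0},\qquad N>N_0 .
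\end{equation}
They leave open the value of $\Rb_N(t)$ in~\eqref{eq:HL}, including whether it equals $\Rh_N(t)$. They also suggest studying nonconstant stepsizes. This leads to two questions.
\begin{center}
\emph{What is the value of the full pairwise SDP, and which stepsizes minimize it?}
\end{center}

\subsection{Our contributions}

\begin{enumerate}
\item {\bf The full SDP at every horizon.} For $\sqrt3<Lt<2$, let $d_k=2-(Lt-1)^{-2k}-(Lt+1)^{-2k}$, and let $N_1$ be the largest $k$ with $d_k\ge0$. We prove
\[
\Rb_N(t)=\begin{cases}
c^{(N)},&N\le N_1,\\[1mm]
p^{N-N_1}\left(\dfrac1{c^{(N_1)}}+\dfrac{(\kappa-1)(1-s)}{2\kappa(2\kappa+s+1)}\,d_{N_1}\right)^{-1},&N>N_1 .
\end{cases}
\]
The second inequality in~\eqref{eq:HL} turns out to be strict for every $N>N_0$. The value is attained by an $L$-smooth function that satisfies~\eqref{eq:PL} at the iterates.

\item {\bf All lower curvature bounds.} Theorem~\ref{thm:main} gives the value for every $t\in(0,2/L)$ when the curvature of $f$ lies in $[m,L]$, for any $m\in[-L,0]$. The setting of~\cite{HL26} is $m=-L$. For convex functions we obtain the asymptotic factor $1-4/(1+\sqrt\kappa)^2$. When $\kappa>9$, it is smaller than every factor in~\cite[Theorem~3]{AKZ23} and~\cite[Theorem~3.1]{CK26}.

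\item {\bf The optimal schedule.} For $m=-L$, Theorem~\ref{thm:sched} minimizes the SDP value over all $(t_0,\dots,t_{N-1})\in(0,\infty)^N$. For every $N$ and $\kappa$, the minimizer is unique and constant.
\end{enumerate}

\subsection{Related work}

The one-step bounds for general $m$, and the best single stepsize, are due to~\cite{AKZ23}. Our factor $p$ is their middle-regime expression, and our potential~\eqref{eq:Phi} is a rearrangement of their certificate. Hong and Ling~\cite{HL26} discovered, for $m=-L$, that this factor remains the asymptotic rate beyond $\sqrt3/L$.

The closest work in technique is that of Rotaru, Glineur and Patrinos~\cite{RGP26}. They determine the worst case of the smallest gradient norm for every constant stepsize in $(0,2/L)$, with no P\L{} assumption. We take from them the use of pairs at distance two, and the idea of mixing the two extreme curvatures in a worst-case function. Our sequence $d_k$ is their threshold sequence $T_k$ multiplied by $Lt$. The P\L{} constraints couple the gradient norms to the function values, and we give an independent proof.

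Stronger bounds hold when~\eqref{eq:PL} is also used away from the iterates. Rubbens, Hendrickx and Taylor~\cite{RHT26} obtain such bounds numerically. Cortild and Ketels~\cite{CK26} prove, for globally P\L{} functions, the one-step factors
\[
(1-\mu t)^2,\qquad 1-\mu t\,(3-Lt-1/\kappa),\qquad (Lt-1)^2
\]
for $Lt$ in $(0,1]$, $[1,2-1/\kappa]$ and $[2-1/\kappa,2)$ respectively. The first and last are tight. For $m=-L$ these bounds lie below the pairwise SDP value, so we claim no new bound on $\mathcal R_N(t)$ in that case. Our theorem settles the problem under the weaker hypothesis that~\eqref{eq:PL} holds at the iterates, where those bounds fail.

Long steps accelerate GD on convex and strongly convex functions~\cite{AP25,G24}, and the proofs combine pairwise interpolation inequalities. Theorem~\ref{thm:sched} shows that smoothness and pointwise P\L{} inequalities cannot certify any such gain, even by a constant factor.

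Section~\ref{s:prelim} sets up the SDP. Section~\ref{s:main} states and proves the theorems, using lemmas from the appendices.

\subsection{Notation}

Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $x_+=\max\{x,0\}$. We write $\bt=(t_0,\dots,t_{N-1})$ for a schedule. Empty sums are $0$ and empty products are $1$.

\section{Preliminaries and PEP}\label{s:prelim}

Replacing $(f,t,\mu,m)$ by $(f/L,Lt,\mu/L,m/L)$, we assume from now on that
\[
L=1,\qquad \mu=1/\kappa\in(0,1),\qquad \omega:=-m\in[0,1].
\]

\subsection{Interpolation and the full pairwise SDP}

Let $\cF_{-\omega,1}$ consist of the functions with a $1$-Lipschitz gradient for which $f+\frac\omega2\|\cdot\|^2$ is convex. For data $(\bx_i,\bg_i,\delta_i)$, put
\[
G_i=\|\bg_i\|^2,\qquad h_i=\delta_i-\tfrac12G_i,\qquad \by_i=\bx_i-\bg_i,\qquad \bz_i=\frac{\bg_i+\omega\bx_i}{1+\omega},
\]
\begin{equation}\label{eq:Q}
Q_{i,j}=h_i-h_j-\ip{\bg_j}{\by_i-\by_j}+\frac{\omega}{2(1+\omega)}\|\by_i-\by_j\|^2 .
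\end{equation}
In these variables the standard interpolation theorem reads as follows.

\begin{theorem}[{\cite{THG17,THG17b}, \cite[Theorem~3.2]{RGP26}}]\label{thm:interp}
For finite data in $\RR^d\times\RR^d\times\RR$, there is an $f\in\cF_{-\omega,1}$ on $\RR^d$ with $f(\bx_i)=\delta_i$ and $\nabla f(\bx_i)=\bg_i$ for all $i$ if and only if $Q_{i,j}\ge0$ for all $i,j$.
\end{theorem}

With $\bx_{k+1}=\bx_k-t_k\bg_k$, every $Q_{i,j}$ is linear in the gaps $\delta_k$ and the Gram matrix of the gradients. The full pairwise SDP is
\begin{equation}\label{eq:sdp}
\Rb_N(\bt)=\max\Big\{\min_{0\le k\le N}\delta_k\ :\ \delta_0\le1,\quad Q_{i,j}\ge0\ \ \forall i,j,\quad 2\mu\delta_k\le G_k\le2\delta_k\ \ \forall k\Big\}.
\end{equation}
For $\omega=1$ and a constant schedule, this is the program $(\overline{\mathrm P}_N)$ of~\cite{HL26}. All constraints except $\delta_0\le1$ are homogeneous, so we give feasible points up to scaling. If $f\in\cF_{-\omega,1}$ is nonnegative and $\delta_k=f(\bx_k)$, the descent lemma gives $G_k\le2\delta_k$. Only $G_k\ge2\mu\delta_k$ then remains to be checked.

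\subsection{Splitting the gradients}

Expanding~\eqref{eq:Q} gives the three-point identity
\begin{equation}\label{eq:three}
Q_{i,l}=Q_{i,j}+Q_{j,l}+\ip{\by_i-\by_j}{\bz_j-\bz_l}.
\end{equation}
For a constant stepsize $t$, set
\[
s=t-1,\qquad r=1+\omega t,\qquad K=t(r+s)=(1+\omega)t^2 .
\]
For a schedule we write $s_k$ and $r_k$. Define, for $0\le k<N$,
\[
\bu_k=\frac{\bg_{k+1}+s\bg_k}{r+s},\quad \bv_k=\frac{r\bg_k-\bg_{k+1}}{r+s},\quad
b_k=\|\bu_k\|^2,\quad w_k=\ip{\bu_k}{\bv_k},\quad q_k=\frac{Q_{k,k+1}}K .
\]
Then
\begin{equation}\label{eq:uv}
\bg_k=\bu_k+\bv_k,\quad \bg_{k+1}=r\bu_k-s\bv_k,\quad \by_k-\by_{k+1}=(r+s)\bu_k,\quad \bz_k-\bz_{k+1}=t\bv_k .
\end{equation}
We use three consequences:
\begin{align}
Q_{k+1,k}&=K(w_k-q_k),\label{eq:rev}\\
2(\delta_k-\delta_{k+1})&=(1-s^2)G_k+Kb_k+2Kq_k,\label{eq:dec}\\
G_{k+1}&=s^2G_k+(r^2-s^2)b_k-2s(r+s)w_k.\label{eq:G}
\end{align}
The first is~\eqref{eq:three} with $i=l=k$ and $j=k+1$. For the second, substitute $2\ip{\bg_{k+1}}{\by_k-\by_{k+1}}=(r+s)^2b_k+G_{k+1}-s^2G_k$ into $Q_{k,k+1}$. For the third, square $\bg_{k+1}=(r+s)\bu_k-s\bg_k$.

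Thus feasible points satisfy $0\le q_k\le w_k$. For $t<2$ the gaps are nonincreasing, and the objective of~\eqref{eq:sdp} is $\delta_N$.

\section{Main theorems}\label{s:main}

For $0<t\le1$, consider
\[
\psi(x)=x^2+\mu\Big(1-s^2+\frac{(x+s)_+^2}{1+\omega}\Big).
\]
It is strictly increasing on $[0,\infty)$, and $\psi(|s|)<1<\psi(1)$. Let $\eta\in(|s|,1)$ solve $\psi(\eta)=1$, and put $p(t)=\eta^2$. For $1\le t<2$, put
\begin{equation}\label{eq:pB}
p(t)=1-\frac{\mu t(1-s)(1+r)}{r-s+\mu t},\qquad
B(t)=\frac{(1-\mu)(1-s)}{(1+\omega)(r-s+\mu t)},\qquad A(t)=1-B(t).
\end{equation}
The two definitions of $p(1)$ agree. For $1<t<2$, define also
\[
\alpha_k=t(1-s)\sum_{j=1}^ks^{-2j}=s^{-2k}-1,\qquad \beta_k=t(1+r)\sum_{j=1}^kr^{-2j},\qquad d_k=\beta_k-\alpha_k,
\]
and $N_1=\max\{k\ge0:d_k\ge0\}$. This index is finite by Lemma~\ref{lem:scalar}.

\begin{theorem}[\bf Main theorem]\label{thm:main}
Let $0<\mu<1$, $0\le\omega\le1$, $0<t<2$ and $N\ge1$.
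\begin{enumerate}
\item If $t\le1$, then $\Rb_N(t)=p^N$.
\item If $t>1$, then
\begin{equation}\label{eq:main}
\Rb_N(t)=\begin{cases}
\dfrac1{1+\mu\alpha_N},&N\le N_1,\\[3mm]
\dfrac{p^{N-N_1}}{1+\mu(\alpha_{N_1}+B\,d_{N_1})},&N>N_1 .
\end{cases}
\end{equation}
\item The value is unchanged if the constraints with $|i-j|>2$ are deleted.
\item If $\omega>0$, then $\Rb_N(t)$ is the maximum of $(f(\bx_N)-f^\star)/(f(\bx_0)-f^\star)$ over all $f\in\cF_{-\omega,1}$ with finite infimum, in any dimension, and all nonoptimal $\bx_0$ such that~\eqref{eq:PL} holds at $\bx_0,\dots,\bx_N$.
\end{enumerate}
\end{theorem}

For $\omega=1$ we have $d_k=2-s^{-2k}-r^{-2k}$ and $c^{(N)}=1/(1+\mu\alpha_N)$, which gives the formula in the introduction. Moreover $d_1=2t^2(t^2-3)/(t^2-1)^2$. Hence $N_1=0$ for $1<t<\sqrt3$, and~\eqref{eq:main} reduces there to the value $p^N$ of~\cite{HL26}.

\begin{corollary}[\bf Strict gap]\label{cor:gap}
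Let $\omega=1$ and $\sqrt3<t<2$. Then $N_1\in\{N_0,N_0+1\}$, and $\Rb_N(t)<\Rh_N(t)$ for every $N>N_0$.
\end{corollary}

\begin{theorem}[\bf Stepsize schedules]\label{thm:sched}
Let $\omega=1$, $0<\mu<1$ and $N\ge1$. Let $t_*\in(1,2/\sqrt3)$ be the positive root of $\mu t^3+3t^2=4$.
\begin{enumerate}
\item If $\bt\in[1,\sqrt3]^N$, then $\Rb_N(\bt)=\prod_kp(t_k)$.
\item For every $\bt\in(0,\infty)^N$ we have $\Rb_N(\bt)\ge p(t_*)^N$, with equality if and only if $t_0=\dots=t_{N-1}=t_*$.
\end{enumerate}
\end{theorem}

\paragraph{Comparisons with existing works}
Both cases of Corollary~\ref{cor:gap} occur. At $t=1.8$ we have $N_0=N_1=1$, while at $t=1.845$ we have $N_0=1$ and $N_1=2$. For $N>N_1$ the ratio $\Rh_N/\Rb_N$ does not depend on $N$. It can be close to one: for $\kappa=2$ and $t=1.8$ it is about $1.002$.

For convex functions the multi-step analysis changes the best rate. With $\omega=0$ and $t=2/(1+\sqrt\mu)$, formula~\eqref{eq:pB} gives
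\[
p=1-\frac{4}{(1+\sqrt\kappa)^2}.
\]
The one-step analysis reaches this factor only for $\kappa\le9$. For $\kappa>9$ its best stepsize is $3/2$, with factor $\kappa/(\kappa+3)$~\cite[Corollary~1]{AKZ23}. The factors of~\cite{CK26} quoted above, which do not use convexity, are all at least $1-9/(4\kappa)$. Both numbers exceed $p$ when $\kappa>9$.

The stepsize $t_*$ is the one-step optimum of~\cite[Proposition~1]{AKZ23}. Theorem~\ref{thm:sched} adds that no coordination between steps improves on it.

\subsection{The regime $0<t\le1$}

\noindent\textbf{Proof insights.} The upper bound is that of~\cite{AKZ23}, and the extremal data extend the collinear construction of~\cite{HL26}. We include a short proof for general $\omega$.

\begin{proof}[Proof of Theorem~\ref{thm:main}, item 1]
\textbf{Upper bound.} If $\delta_k=0$, then $\delta_{k+1}=0$. Otherwise put $x=\sqrt{\delta_{k+1}/\delta_k}\le1$ and $\lambda=\sqrt{G_k/(2\mu\delta_k)}\ge1$. Since $s\le0$, we have $\|\bg_{k+1}+s\bg_k\|\ge\sqrt{2\mu\delta_k}\,(x+s\lambda)_+$. So~\eqref{eq:dec} gives
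\[
1-x^2\ge\mu\Big((1-s^2)\lambda^2+\frac{(x+s\lambda)_+^2}{1+\omega}\Big).
\]
For $\lambda\ge1$, the derivative of the bracket in $\lambda$ is at least $2(1-s^2)-2|s|(1-|s|)\ge0$. Hence $\psi(x)\le1$, that is, $\delta_{k+1}\le p\delta_k$.

\textbf{Feasible point.} Take scalar data $g_k=\sqrt{2\mu}\,\eta^k$ and $\delta_k=\eta^{2k}$. Since $|s|<\eta<r$, all $u_k$ and $v_k$ are positive. The equation $\psi(\eta)=1$ and~\eqref{eq:dec} give $q_k=0$, so both consecutive constraints hold. By~\eqref{eq:uv}, the sequences $y_k$ and $z_k$ decrease. The last term of~\eqref{eq:three} is therefore nonnegative when $j$ lies between $i$ and $l$. Induction on $|i-l|$ gives $Q_{i,l}\ge0$ for all pairs. Finally, $G_k=2\mu\delta_k\le2\delta_k$.
\end{proof}

\subsection{The regime $1<t<2$}

\noindent\textbf{Proof insights.} In the worst case, $\bu_k$ lies in directions of curvature $-\omega$ and $\bv_k$ in directions of curvature $1$. The constraints at distance two let squared gradient norm pass from the first part to the second, but not back. Lemma~\ref{lem:prefix} shows that such a transfer does not slow the method during the first $N_1$ steps. Afterwards the transfer is exactly what keeps the P\L{} inequality tight.

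\begin{proof}[Proof of Theorem~\ref{thm:main}, items 2--4]
\textbf{Upper bound for $N\le N_1$.} Lemma~\ref{lem:prefix} with $k=N-1$, together with $d_N\ge0$, gives
\[
2(\delta_0-\delta_N)\ge\alpha_NG_N\ge2\mu\alpha_N\delta_N .
\]

\textbf{Upper bound for $N>N_1$.} Write $n=N_1$ and $\theta=K/(r^2-s^2)$. By~\eqref{eq:G},
\begin{equation}\label{eq:b}
b_k\ge\frac{G_{k+1}-s^2G_k}{r^2-s^2}.
\end{equation}
Consider the potential
\begin{equation}\label{eq:Phi}
\Phi_k=2\delta_k+\theta G_k .
\end{equation}
Lemma~\ref{lem:scalar}(a) gives $1-p=\mu(1-s^2+\theta(p-s^2))$. With~\eqref{eq:dec} and~\eqref{eq:b}, this yields
\[
\Phi_{k+1}\le2\delta_k-(1-s^2-\theta s^2)G_k=p\,\Phi_k-\frac{1-p}{\mu}(G_k-2\mu\delta_k)\le p\,\Phi_k .
\]
The P\L{} constraints also give $2(1+\mu\theta)\delta_k\le\Phi_k\le(1+\mu\theta)G_k/\mu$. Therefore
\begin{equation}\label{eq:back}
\Phi_k\ge2(1+\mu\theta)p^{k-N}\delta_N,\qquad G_k\ge2\mu p^{k-N}\delta_N,\qquad 0\le k\le N .
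\end{equation}
Next, Lemma~\ref{lem:prefix} with $k=n$, inequality~\eqref{eq:b} and Lemma~\ref{lem:scalar}(b) give
\[
2\delta_0\ge2\delta_{n+1}+s^2\alpha_{n+1}G_n+(K+d_n)\frac{G_{n+1}-s^2G_n}{r^2-s^2}
=\Phi_{n+1}+\frac{d_nG_{n+1}-r^2s^2d_{n+1}G_n}{r^2-s^2}.
\]
Since $d_n\ge0>d_{n+1}$, the right side is a nonnegative combination of $\Phi_{n+1}$, $G_{n+1}$ and $G_n$. Put $\lambda=p^{n-N}\delta_N$. By~\eqref{eq:back}, it is at least its value at $\delta_{n+1}=p\lambda$, $G_n=2\mu\lambda$, $G_{n+1}=2\mu p\lambda$. Evaluating the middle expression there, and using Lemma~\ref{lem:scalar}(a),(b), we obtain
\[
\delta_0\ge\lambda\big[p+\mu s^2\alpha_{n+1}+\mu(K+d_n)B\big]=\lambda\big[1+\mu(\alpha_n+Bd_n)\big].
\]

\textbf{Feasible point for $N\le N_1$.} Take $f(x)=1-\mu+x^2/2$ and $x_0=\sqrt{2\mu}\,s^{-N}$. Then $\delta_k=f(x_k)=1+\mu\alpha_{N-k}$ and $G_k=2\mu(1+\alpha_{N-k})\ge2\mu\delta_k$.

\textbf{Feasible point for $N>N_1$.} Apply Lemma~\ref{lem:real} to
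\[
(a_k,b_k)=2\mu\cdot\begin{cases}
\big(As^{2(k-n)},\ Br^{2(k-n)}\big),&0\le k\le n,\\
\big(Ap^{k-n},\ Bp^{k-n}\big),&n\le k<N .
\end{cases}
\]
Its hypotheses hold because $s^2A+r^2B=p\le r^2$. Let $F$ be the resulting function, and put $f=F+(1-\mu)p^{N-n}$ and $\delta_k=f(\bx_k)$. Then $\delta_N=p^{N-n}$. For $n\le k<N$, Lemma~\ref{lem:scalar}(a) gives $\delta_k-\delta_{k+1}=(1-p)p^{k-n}$. Hence $\delta_k=p^{k-n}$ and $G_k=2\mu\delta_k$ for $k\ge n$.

For $k=n-i$ with $0\le i\le n$, summing the decreases gives
\[
\delta_k=1+\mu(A\alpha_i+B\beta_i),\qquad\text{while}\qquad \frac{G_k}{2\mu}=1+A\alpha_i-\omega B\beta_i .
\]
By the last identity of Lemma~\ref{lem:scalar}(a),
\[
\frac{G_k}{2\mu}-\delta_k=(1-\mu)A\alpha_i-(\omega+\mu)B\beta_i=(1-\mu)At(1-s)\sum_{j=1}^i\big(s^{-2j}-r^{-2j}\big)\ge0 .
\]
The data are feasible, and $\delta_0=1+\mu(\alpha_n+Bd_n)$. This proves item~2. All our upper bounds use only pairs with $|i-j|\le2$, which proves item~3.

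\textbf{Attainment.} Every function in item~4 gives a feasible point with $\delta_k=f(\bx_k)-f^\star$. Conversely, we claim that the optimal data come from some $f\in\cF_{-\omega,1}$ with $f(\bx_k)=\delta_k$ and $C:=\inf f>0$. For $t>1$ this was just shown. For $t\le1$, take an interpolant on $\RR$ from Theorem~\ref{thm:interp}. On $[x_{k+1},x_k]$ its derivative is at least $(1-t)g_k\ge0$. Outside $[x_N,x_0]$, replace it by the tangent parabolas of curvature $1$. Its infimum is then $(1-\mu)\delta_N>0$.

Now add one coordinate $\xi$ and the term $\frac C2\big(\cos(\sqrt{2\omega/C}\,\xi)-1\big)$. The new function lies in $\cF_{-\omega,1}$ and has infimum $0$. Started with $\xi=0$, GD generates the same data.
\end{proof}

\subsection{The gap between the two relaxations}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
\textbf{Thresholds.} Since $s^2(s+3)-2=t(t^2-3)>0$, we have $N_0\ge1$. We claim that $d_{N_0}>0$. For $N_0=1$ this follows from the formula for $d_1$. Let $N_0\ge2$. Bernoulli's inequality gives
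\[
1-(2N_0+2)(1-s)\le s^{2N_0+2}<\frac2{s+3}<\frac23 .
\]
As $r^2>7$, it follows that
\[
d_{N_0}\ge\frac{1-s}2-r^{-2N_0}>\frac1{12(N_0+1)}-7^{-N_0}>0 .
\]
On the other hand, $s^{-2k}>(s+3)/(2s^2)>2$ for $k\ge N_0+2$, so $d_k<0$ for those $k$. Hence $N_1\in\{N_0,N_0+1\}$.

\textbf{Strictness.} If $N_1=N_0$, compare~\eqref{eq:main} with~\eqref{eq:HL} and use $Bd_{N_0}>0$. If $N_1=N_0+1$, then~\eqref{eq:main} gives $\Rb_N\le c^{(N_0+1)}p^{N-N_0-1}$ for every $N>N_0$. It suffices to show that $c^{(N_0+1)}<p\,c^{(N_0)}$. We have
\[
\frac p{c^{(k+1)}}-\frac1{c^{(k)}}=\mu s^{-2k-2}(p-s^2)-(1-\mu)(1-p)=\frac{\mu(1-\mu)(1-s^2)}{2+\mu t}\big(2s^{-2k-2}-s-3\big),
\]
which is positive at $k=N_0$.
\end{proof}

\subsection{Construction of a worst case for arbitrary schedules}\label{s:sched}

In this subsection $\omega=1$, so $r=t+1$. For $1\le t<2$,
\[
p(t)=1-\frac{\mu t(4-t^2)}{2+\mu t},\qquad B(t)=\frac{(1-\mu)(2-t)}{2(2+\mu t)}\le\frac{1-\mu}4 .
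\]
The derivative of $p$ has the sign of $\mu t^3+3t^2-4$, so $t_*$ is its unique minimizer on $[1,2)$. Put
\[
\nu=\frac\mu{1-\mu},\qquad \bar p=p(1)=\frac1{1+\frac32\nu}>p(t_*).
\]

\noindent\textbf{Proof insights.} Each coordinate in Lemma~\ref{lem:real} descends a concave parabola and then moves inside a convex one. A long step could throw it back to a point with a large value and a small gradient. We prevent this by making every long step land on a stationary point of the coordinates at risk. Lemma~\ref{lem:stop} allows this as long as a weighted sum of their amplitudes is small, and Lemma~\ref{lem:rec} keeps that sum small.

\begin{proof}[Proof of Theorem~\ref{thm:sched}]
\textbf{Item 1.} On $[1,\sqrt3]$ the one-step value is $p(t)$~\cite{AKZ23,HL26}. Applying this to each step gives the upper bound. For the lower bound, let $\Pi_k=\prod_{i<k}p(t_i)$ and $(a_k,b_k)=2\mu\Pi_k(A(t_k),B(t_k))$. Lemma~\ref{lem:real} applies because
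\[
r_k^2B(t_k)=\frac{(1-\mu)(2+3t_k-t_k^3)}{2(2+\mu t_k)}\ge\frac{1-\mu}4\ge B(t_{k+1}).
\]
The function $F+(1-\mu)\Pi_N$ gives $\delta_k=\Pi_k$ and $G_k=2\mu\Pi_k$.

\textbf{Item 2: parameters.} By item~1, the constant schedule $t_*$ has value $p(t_*)^N$. Now fix any $\bt\in(0,\infty)^N$. Call step $k$
\begin{itemize}
\item \emph{short} if $t_k\le1$;
\item a \emph{reset} if $t_k>1$ and either $s_kr_k\ge2\bar p$, or there is $j>k$ such that steps $k+1,\dots,j$ are all short and $|s_j|>\bar p$;
\item \emph{regular} otherwise. In this case $0<s_k<\bar p$, and we put $\bar a_k=(2\bar p-s_kr_k)/(4s_kt_k)>0$.
\end{itemize}
Let $\gamma_k=\min\{(s_k)_+^2/4,\,1\}$. Starting from $\sigma_0=\tau_0=0$, set
\[
a_k=\begin{cases}\tau_k,&\text{short},\\ 0,&\text{reset},\\ \min\{A(t_k),\max\{\tau_k,\bar a_k\}\},&\text{regular}.\end{cases}
\]
Let $(b_k,e_k,p_k)$ solve the linear system
\begin{equation}\label{eq:sys}
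a_k+b_k+e_k=1,\qquad p_k=s_k^2a_k+r_k^2b_k,\qquad 1-p_k=2\nu\big[(r_k^2-1)b_k-\gamma_ke_k\big],
\end{equation}
and update
\begin{equation}\label{eq:upd}
\tau_{k+1}=\frac{s_k^2a_k}{p_k},\qquad
\sigma_{k+1}=\begin{cases}0,&\text{reset},\\ |s_k|(\sigma_k+a_k-\tau_k)/p_k,&\text{otherwise}.\end{cases}
\end{equation}
Put $\Pi_k=\prod_{i<k}p_i$. By Lemma~\ref{lem:rec}, the recursion is well defined and all weights below are nonnegative.

\textbf{The function.} We use weighted coordinates with prescribed arrival times, as defined before Lemma~\ref{lem:real}. The coordinates arriving at time $k$ are chosen as follows.
\begin{itemize}
\item At a short step, one coordinate of weight $\Pi_ke_k$ arrives. It uses the $1$-smooth profile $\varphi(\xi_+)$ in place of $\varphi(\xi)$, so its position never increases.
\item At a regular step, two coordinates arrive. The first has weight $\Pi_k(a_k-\tau_k)$ and is called \emph{live} until it is stopped. The second has weight $\Pi_ke_k$ and is stopped on its own by Lemma~\ref{lem:stop}.
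\item At a reset, one coordinate of weight $\Pi_k(e_k-\tau_k)$ arrives. It is stopped by Lemma~\ref{lem:stop} together with all live coordinates.
\item At time $N$, one coordinate of weight $\Pi_N(1-\tau_N)$ arrives.
\end{itemize}
Short and regular steps have $|s_k|<1$, so live coordinates stay in $[-1,1]$ after arrival. By induction from~\eqref{eq:upd}, the weights $W$ and positions $\xi$ at time $k$ of the live coordinates that arrived earlier satisfy
\[
\sum W|\xi|=\Pi_k\sigma_k,\qquad \sum W\xi^2=\Pi_k\tau_k .
\]
At a reset, $\sigma_k\le\frac34-\tau_k\le e_k-\tau_k$ by Lemma~\ref{lem:rec}. This is the hypothesis of Lemma~\ref{lem:stop}.

Let $f$ be a constant plus the sum of all these functions. They act on disjoint groups of coordinates. Hence $f$ is $1$-smooth, and GD runs separately on each group. Set $\delta_k=f(\bx_k)$.

\textbf{Feasibility.} The total weight arriving at time $k<N$ is $\Pi_k(1-\tau_k-b_k)$. Also $r_k^2\Pi_kb_k=\Pi_{k+1}(1-\tau_{k+1})$. By backward induction, the coordinates arriving after time $k$ contribute $\Pi_kb_k$ to $G_k$. Adding the arriving and the live coordinates gives $G_k\ge\Pi_k$ for $0\le k\le N$, with equality at $k=0$.

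The quantity $h_k=\delta_k-G_k/2$ is additive over groups of coordinates. Up to its arrival, a coordinate of weight $W$ with partial derivative $g$ contributes $W-g^2$. From arrival on it contributes $0$ unless it is stopped. A group stopped at step $k$ contributes $\gamma_k\Pi_ke_k$ from time $k+1$ on. By~\eqref{eq:sys},
\[
h_k-h_{k+1}=\Pi_k\big[(r_k^2-1)b_k-\gamma_ke_k\big]=\frac{\Pi_k-\Pi_{k+1}}{2\nu}.
\]
Choose the constant in $f$ so that $h_k=\Pi_k/(2\nu)$ for all $k$. Then $h_k>0$ and $G_k\ge2\nu h_k$, so $2\mu\delta_k\le G_k\le2\delta_k$. Moreover $\delta_0=1/(2\mu)$ and $\delta_k\ge\Pi_k/(2\mu)\ge\Pi_N\delta_0$. Thus $\Rb_N(\bt)\ge\Pi_N$, and Lemma~\ref{lem:rec}(b) completes the proof.
\end{proof}

\section{Concluding remarks}

The full pairwise SDP is now solved for every horizon, every constant stepsize in $(0,2/L)$ and every lower curvature bound in $[-L,0]$. In the setting of~\cite{HL26}, consecutive pairs suffice exactly in the cases identified there, and pairs at distance two suffice in all others. In the same setting, the best guarantee available from these constraints over all schedules is $p(t_*)^N$.

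We have not determined the value for every nonconstant schedule, nor the optimal schedule when $m>-L$. Our extremal functions are required to satisfy the P\L{} inequality only at the iterates. Theorem~\ref{thm:sched} therefore does not decide whether a nonconstant schedule can help on globally P\L{} functions.

\begin{thebibliography}{99}
\bibitem{AKZ23} H.~Abbaszadehpeivasti, E.~de Klerk, and M.~Zamani. Conditions for linear convergence of the gradient method for non-convex optimization. \emph{Optim. Lett.}, 17(5):1105--1125, 2023.
\bibitem{AP25} J.~M. Altschuler and P.~A. Parrilo. Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule. \emph{J. ACM}, 72(2):1--38, 2025.
\bibitem{CK26} D.~Cortild and L.~Ketels. Exact worst-case rates for (proximal) gradient descent under a Polyak-\L{}ojasiewicz inequality. arXiv:2612.26582, 2026.
\bibitem{DT14} Y.~Drori and M.~Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. \emph{Math. Program.}, 145:451--482, 2014.
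\bibitem{G24} B.~Grimmer. Provably faster gradient descent via long steps. \emph{SIAM J. Optim.}, 34(3):2588--2608, 2024.
\bibitem{HL26} W.~Hong and S.~Ling. Multi-step performance estimation for gradient descent under the Polyak--\L{}ojasiewicz condition. arXiv:2611.06713, 2026.
\bibitem{KNS16} H.~Karimi, J.~Nutini, and M.~Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--\L{}ojasiewicz condition. In \emph{ECML PKDD}, pages 795--811, 2016.
\bibitem{P63} B.~T. Polyak. Gradient methods for minimizing functionals. \emph{Zh. Vychisl. Mat. Mat. Fiz.}, 3(4):643--653, 1963.
\bibitem{RGP26} T.~Rotaru, F.~Glineur, and P.~Patrinos. Exact worst-case convergence rates of gradient descent: a complete analysis for all constant stepsizes over nonconvex and convex functions. \emph{Math. Program.}, 2026. arXiv:2406.17506.
\bibitem{RHT26} A.~Rubbens, J.~M. Hendrickx, and A.~Taylor. A constructive approach to strengthen algebraic descriptions of function and operator classes. \emph{J. Nonsmooth Anal. Optim.}, 6, 2026.
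\bibitem{THG17} A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.}, 161:307--345, 2017.
\bibitem{THG17b} A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur. Exact worst-case performance of first-order methods for composite convex optimization. \emph{SIAM J. Optim.}, 27(3):1283--1313, 2017.
\end{thebibliography}

\appendix

\section{Lemmas for Theorem~\ref{thm:main}}

Lemma~\ref{lem:scalar} collects scalar facts. Lemma~\ref{lem:prefix} is the only place where nonconsecutive constraints enter the upper bound. Lemma~\ref{lem:real} builds the extremal functions.

\begin{lemma}\label{lem:scalar}
Part (a) holds for $1\le t<2$, and parts (b)--(d) hold for $1<t<2$ and $k\ge0$.
\begin{enumerate}
\item[(a)] $s^2<p<1$, $\ 0<B<1$, $\ p=s^2A+r^2B$, and
\[
1-p=\mu(1-s^2+KB)=\mu t\big[(1-s)A+(1+r)B\big],\qquad (1-\mu)(1-s)A=(\omega+\mu)(1+r)B .
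\]
\item[(b)] $s^2\alpha_{k+1}=\alpha_k+1-s^2$, $\ \omega\beta_k=1-r^{-2k}$, and $K+d_k=r^2d_{k+1}+(r^2-s^2)\alpha_{k+1}$.
\item[(c)] $N_1$ is finite, and $d_k\ge0$ for $k\le N_1$.
\item[(d)] $(r-1)d_k\le2K$ and $(1-s)d_k\le2s\alpha_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Using $1+r-t=r-s$ in~\eqref{eq:pB}, we find
\[
p-s^2=\frac{(1-s^2)(1-\mu)(r-s)}{r-s+\mu t}=(r^2-s^2)B,\qquad 1-s^2+KB=\frac{t(1-s)(1+r)}{r-s+\mu t}.
\]
Together with $p<1\le r^2$ and $K=t(r+s)$, this gives every claim but the last. For that one, compare with $1-p=(1-s^2)A-(r^2-1)B=t[(1-s)A-\omega(1+r)B]$.

(b) The first two identities follow from the geometric sums. For the third, subtract $s^2\alpha_{k+1}=\alpha_k+t(1-s)$ from $r^2\beta_{k+1}=\beta_k+t(1+r)$.

(c) We have $d_0=0$, and the increments $d_k-d_{k-1}=t(1+r)r^{-2k}-t(1-s)s^{-2k}$ decrease to $-\infty$.

(d) First, $(r-1)d_k\le\omega t\beta_k\le t\le2K$. Second, $\beta_k\le2kt$ and $\alpha_k\ge2k(1-s)$, so $(1-s)\beta_k\le(1+s)\alpha_k$.
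\end{proof}

\begin{lemma}\label{lem:prefix}
Let $1<t<2$, and suppose that $Q_{i,j}\ge0$ whenever $|i-j|\le2$. For $0\le k\le\min\{N_1,N-1\}$,
\begin{equation}\label{eq:prefix}
2(\delta_0-\delta_{k+1})\ge s^2\alpha_{k+1}G_k+(K+d_k)b_k
=\alpha_{k+1}\big(G_{k+1}+2s(r+s)w_k\big)+r^2d_{k+1}b_k .
\end{equation}
\end{lemma}

\begin{proof}
The equality follows from~\eqref{eq:G} and Lemma~\ref{lem:scalar}(b). Put $\epsilon_k=sw_k+(r-s)q_k$, and note that $\epsilon_k\le rw_k$. We prove the inequality by induction, together with
\begin{equation}\label{eq:ind}
2(\delta_0-\delta_k)\ge\alpha_kG_k+d_k(b_k+w_k-\epsilon_k).
\end{equation}
For $k=0$, both sides of~\eqref{eq:ind} vanish.

\textbf{From~\eqref{eq:ind} to~\eqref{eq:prefix}.} Add~\eqref{eq:dec} to~\eqref{eq:ind}. The right side becomes $s^2\alpha_{k+1}G_k+(K+d_k)b_k$ plus
\[
d_k(w_k-\epsilon_k)+2Kq_k=(1-s)d_k(w_k-q_k)+\big(2K-(r-1)d_k\big)q_k .
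\]
This remainder is nonnegative by Lemma~\ref{lem:scalar}(c),(d).

\textbf{From~\eqref{eq:prefix} to the next case of~\eqref{eq:ind}.} Let $k+1\le\min\{N_1,N-1\}$. By~\eqref{eq:three}--\eqref{eq:rev},
\begin{align*}
0\le Q_{k,k+2}/K&=q_k+q_{k+1}+\ip{\bu_k}{\bv_{k+1}},\\
0\le Q_{k+2,k}/K&=(w_k-q_k)+(w_{k+1}-q_{k+1})+\ip{\bu_{k+1}}{\bv_k}.
\end{align*}
Adding these with weights $r$ and $s$ gives $r\ip{\bu_k}{\bv_{k+1}}+s\ip{\bu_{k+1}}{\bv_k}\ge-\epsilon_k-\epsilon_{k+1}$. The two expressions for $\bg_{k+1}$ from~\eqref{eq:uv} give $r\bu_k-\bu_{k+1}=\bv_{k+1}+s\bv_k$. Hence
\begin{align*}
r^2b_k-b_{k+1}&=\ip{\bv_{k+1}+s\bv_k}{r\bu_k+\bu_{k+1}}\\
&\ge w_{k+1}+rsw_k-\epsilon_k-\epsilon_{k+1}\ \ge\ w_{k+1}-\epsilon_{k+1}-r(1-s)w_k .
\end{align*}
Insert this into~\eqref{eq:prefix}, using $d_{k+1}\ge0$:
\[
2(\delta_0-\delta_{k+1})\ge\alpha_{k+1}G_{k+1}+d_{k+1}(b_{k+1}+w_{k+1}-\epsilon_{k+1})+\big[2s(r+s)\alpha_{k+1}-r(1-s)d_{k+1}\big]w_k .
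\]
The last bracket is nonnegative by Lemma~\ref{lem:scalar}(d).
\end{proof}

\paragraph{Weighted coordinates.}
Define a nonnegative function $\varphi\in\cF_{-\omega,1}$ on $\RR$ by
\[
\varphi(0)=0,\qquad \varphi'(\xi)=\min\{\xi,\ (1-\omega(\xi-1))_+\}.
\]
It equals $\xi^2/2$ for $\xi\le1$. For $\omega=0$ it is a one-sided version of the Huber function used in~\cite{DT14}.

A \emph{coordinate of weight $W>0$} is a variable $x$ that enters the objective through $W\varphi(x/\sqrt W)$. Its \emph{position} $\xi=x/\sqrt W$ follows GD on $\varphi$, and it contributes $W\varphi'(\xi)^2$ to the squared gradient norm. Coordinates of weight zero are omitted.

Given $j$, let $\rho_k=\prod_{i=k}^{j-1}r_i^{-1}$ and $\xi_k=1+\sum_{i=k}^{j-1}t_i\rho_i$ for $0\le k\le j$. Since $\omega t_i\rho_i=\rho_{i+1}-\rho_i$, we have $\varphi'(\xi_k)=\rho_k>0$. So $(\xi_k)$ is a GD trajectory with $\xi_j=1$. We say that a coordinate started at $\xi_0$ \emph{arrives at time $j$}. Step $k<j$ multiplies its derivative by $r_k$.

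\begin{lemma}\label{lem:real}
Let $\bt\in(0,2]^N$. Suppose that $a_k,b_k\ge0$ for $0\le k<N$, and that
\[
a_{k+1}+b_{k+1}=s_k^2a_k+r_k^2b_k,\qquad b_{k+1}\le r_k^2b_k,\qquad 0\le k<N-1 .
\]
Then some nonnegative $F\in\cF_{-\omega,1}$ has a GD trajectory with $F(\bx_N)=G_N/2$ and, for $0\le k<N$,
\[
G_k=a_k+b_k,\qquad G_{k+1}=s_k^2a_k+r_k^2b_k,\qquad F(\bx_k)-F(\bx_{k+1})=\frac{t_k}2\big[(1-s_k)a_k+(1+r_k)b_k\big].
\]
\end{lemma}

\begin{proof}
Put $b_N=0$. For $0\le j\le N$, take a coordinate arriving at time $j$, with weight $W_0=a_0$ or $W_j=r_{j-1}^2b_{j-1}-b_j\ge0$. Let $F$ be the sum of their terms. After arrival, step $k$ multiplies the position by $-s_k$, so the position stays in $[-1,1]$.

By backward induction, the coordinates with $j>k$ contribute $b_k$ to $G_k$. We also have $W_j=a_j-s_{j-1}^2a_{j-1}$ for $0<j<N$. By forward induction, the coordinates with $j\le k$ contribute $a_k$.

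During one step, each coordinate stays in a single quadratic piece of $\varphi$. If its partial derivative changes from $g$ to $g'$, its term decreases by $\frac{t_k}2g(g+g')$. Here $g'=-s_kg$ for $j\le k$ and $g'=r_kg$ for $j>k$, which gives the remaining formulas. At time $N$ all positions lie in $[-1,1]$, so $F(\bx_N)=G_N/2$.
\end{proof}

\section{Lemmas for Theorem~\ref{thm:sched}}

Here $\omega=1$, so $\varphi(\xi)=1-(2-\xi)^2/2$ on $[1,2]$. Positions before arrival lie in $[1,2)$.

\begin{lemma}[Stopping a group of coordinates]\label{lem:stop}
Let $t_k>1$, $s=t_k-1$ and $\gamma=\min\{s^2/4,1\}$. Consider coordinates $0,\dots,J$, where $J\ge0$, with weights $W_j$ and positions $\xi_j$ at time $k$. Suppose that coordinate $0$ arrives at time $k$, that the others arrived earlier and have stayed in $[-1,1]$ since, and that
\[
\sum_{j\ge1}W_j|\xi_j|\le W_0 .
\]
Then some $1$-smooth function of these coordinates has the original values and gradients at times $0,\dots,k$, and has zero gradient and value $\gamma\sum_{j\ge0}W_j\xi_j^2$ at time $k+1$.
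\end{lemma}

\begin{proof}
By Theorem~\ref{thm:interp}, it suffices to check $Q_{i,k+1}\ge0$ and $Q_{k+1,i}\ge0$ for $i\le k$. Both are sums of one-dimensional expressions with weights $W_j$.

Fix a coordinate. Let $\chi$, $\xi$ and $\zeta=-s\xi$ be its positions at times $i$, $k$ and $k+1$. At time $i$, put $y=\chi-\varphi'(\chi)=2(\chi-1)_+\in[0,2]$. Then $\varphi'(\chi)=\min\{\chi,1\}-y/2$ and $\varphi(\chi)-\varphi'(\chi)^2/2=y-y^2/4$.

By~\eqref{eq:Q}, its expression in $Q_{i,k+1}$ is
\[
\frac{\zeta^2}4+y\Big(1-\frac\zeta2\Big)-\gamma\xi^2\ \ge\ \min\Big\{\frac{\zeta^2}4,1\Big\}-\gamma\xi^2\ \ge\ 0 .
\]
The first inequality is affine in $y$ and holds at $y=0$ and $y=2$. The second uses $|\xi|\le1$.

Its expression in $Q_{k+1,i}$ is $\gamma\xi^2+\zeta^2/4-\min\{\chi,1\}\,\zeta$. For coordinate $0$ we have $\chi\ge1$ and $\zeta=-s$, so this is at least $s$. For the others it is at least $-s|\xi|$. Thus $Q_{k+1,i}\ge s\big(W_0-\sum_{j\ge1}W_j|\xi_j|\big)\ge0$.
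\end{proof}

\begin{lemma}\label{lem:rec}
The recursion~\eqref{eq:sys}--\eqref{eq:upd} is well defined and has the following properties.
\begin{enumerate}
\item[(a)] At all times, $0\le\tau_k\le\sigma_k\le\frac12$ and $\sigma_k+\tau_k\le\frac34$. At every step, $b_k,e_k\ge0$ and $0<p_k\le1$. Resets have $e_k\ge\frac34$, and all other steps have $a_k\ge\tau_k$.
\item[(b)] $\prod_{k<N}p_k\ge p(t_*)^N$, and equality forces $t_k=t_*$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume the bounds on $\sigma_k$ and $\tau_k$. We drop the index $k$ except on $p_k$, and write $\sigma',\tau'$ for the next values. Given $a$, system~\eqref{eq:sys} has a unique solution. It is affine in $a$ and is determined by
\begin{equation}\label{eq:bsol}
b=\frac{1-s^2a+2\nu\gamma(1-a)}{r^2+2\nu(r^2-1+\gamma)}.
\end{equation}
If $0<s\le2$, then $\gamma=s^2/4$. Eliminating $b$ and $e$ gives
\[
(r^2-1)b-\gamma e=\frac34p_k+\frac s{4r}(2p_k-4sta-sr).
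\]
For such $s$, the third equation of~\eqref{eq:sys} can be written in either of the forms
\begin{equation}\label{eq:key}
1-\frac{p_k}{\bar p}=\frac{\nu s}{2r}(2p_k-4sta-sr),\qquad
(p_k-\bar p)\Big(\frac1{\bar p}+\frac{\nu s}r\Big)=\frac{\nu s}{2r}(4sta+sr-2\bar p).
\end{equation}

\textbf{Short steps.} Here $\gamma=0$ and $a=\tau$. By~\eqref{eq:bsol}, $0<b\le(1-s^2\tau)/r^2$, so $0<p_k\le1$. Since $\tau\le\frac12$, we have $\tau(r^2-s^2)=4t\tau\le r^2-1$. This gives $b\le1-\tau$, so $e\ge0$. Next, $b\le p_k/r^2$ and $r^{-2}=(2-|s|)^{-2}\ge(1+|s|)/4$. Therefore
\begin{equation}\label{eq:short}
\frac1{p_k}\le1+2\nu(1-r^{-2})\le\frac1{\bar p}-\frac{\nu|s|}2 .
\end{equation}
In particular $p_k\ge\bar p$. If $|s|\le\bar p$, then $\sigma'\le\sigma$, $\tau'\le\tau$ and $\tau'\le\sigma'$. If $|s|>\bar p$, the last earlier step that is not short, if there is one, is a reset. Then $\sigma=\tau=0$, and so $\sigma'=\tau'=0$.

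\textbf{Resets.} For any $t>1$ and $a=0$, formula~\eqref{eq:bsol} gives $p_k=r^2b\in(0,1]$, with $p_k=1$ if $s\ge2$. Hence $e=1-p_k/r^2\ge\frac34$. At a reset we also have $\sigma'=\tau'=0$. If $sr\ge2\bar p$, then $p_k\ge\bar p$, by~\eqref{eq:key} when $s\le2$. If $sr<2\bar p$, then~\eqref{eq:key} gives $p_k<\bar p$ and, since $r\ge2$,
\begin{equation}\label{eq:reset}
\frac1{p_k}\le\frac1{\bar p}+\frac{\nu s(p_k-s)}{2p_k}\le\frac1{\bar p}+\frac{\nu\bar p}8 .
\end{equation}

\textbf{Regular steps.} Since $A\ge\frac34>\tau$, we have $\tau\le a\le A$. At $a=A$, the solution of~\eqref{eq:sys} is $(B,0,p(t))$. The solution at $a=0$ was just discussed. As the solution is affine in $a$, we get $b,e\ge0$ and $0<p_k\le1$. Either $a\ge\bar a$, and then $p_k\ge\bar p$ by~\eqref{eq:key}, or $a=A$, and then $p_k=p(t)$.

We claim that $4st(a-\tau)+sr\le2p_k$. If $a\le\bar a$, the second form of~\eqref{eq:key} gives $p_k\le\bar p$, and the first form then gives the claim. If $a>\bar a$, then $a=\tau$ and $sr<2\bar p\le2p_k$.

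The claim implies $s\le p_k$. Together with $\sigma\le\frac12$, it also gives
\[
t\sigma'\le\frac{2st+2p_k-sr}{4p_k}=\frac12+\frac{s^2}{4p_k}\le\frac12+\frac s4 .
\]
Since $\tau\le\sigma$, we have $\tau'\le s\sigma'\le\sigma'$. Thus $\sigma'\le\frac12$ and $\sigma'+\tau'\le t\sigma'\le\frac34$. This completes the induction for (a).

\textbf{The product.} Each reset $k$ with $s_kr_k<2\bar p$ is followed by a run of short steps containing some $j$ with $|s_j|>\bar p$. Pair $k$ with one such $j$. Different resets have disjoint runs, so the pairs are disjoint. By~\eqref{eq:short} and~\eqref{eq:reset},
\[
\frac1{p_kp_j}\le\Big(\frac1{\bar p}+\frac{\nu\bar p}8\Big)\Big(\frac1{\bar p}-\frac{\nu\bar p}2\Big)<\frac1{\bar p^2}<\frac1{p(t_*)^2}.
\]
Every unpaired step has either $p_k\ge\bar p>p(t_*)$, or $p_k=p(t_k)$ with $1<t_k<2$. In the second case $p_k\ge p(t_*)$, with equality only at $t_k=t_*$. This proves (b).
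\end{proof}

\end{document}
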